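\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathbb I}
\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\title{Multiplicative random walk Metropolis-Hastings in any dimension: the accepted dives mix geometrically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random dive Metropolis-Hastings (RDMH) algorithm of Dutta (2012) moves by random multiplication. Dutta proved that it is geometrically ergodic on the real line under a regular variation condition, and asked what happens in higher dimensions. We show that in every dimension, and for every regular proposal, the chain of \emph{accepted} dives has a spectral gap whenever the target is definable in an o-minimal structure and has some fractional moments. No continuity, positivity or convexity is needed. For these targets rejection is therefore the only obstacle to convergence. RDMH is geometrically ergodic if and only if its rejection probability is bounded away from one. When it is not, the distribution of that probability determines the polynomial rate from every starting point. For densities built from polynomials, geometric ergodicity is decided by a Newton polytope condition. We also extend Dutta's theorem to all dimensions under a weaker tail condition and with no moment condition on the proposal.
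\end{abstract}

\textbf{AMS classification number} \emph{Primary}: 65C05, 65C40. \emph{Secondary}: 60J05, 03C64.

\section{Introduction}
Let $\pi$ be a probability density on $\R^k$ that can be evaluated up to a constant but cannot be simulated directly. The Metropolis-Hastings (MH) algorithm (Metropolis et al., 1953; Hastings, 1970) builds a Markov chain with stationary law $\pi$ by proposing moves and rejecting some of them. Its kernel $K$ is \emph{geometrically ergodic} if
\begin{equation}\label{eq:ge}
\|K^n(x,\cdot)-\pi\|_{TV}:=\sup_A|K^n(x,A)-\pi(A)|\le M(x)r^n,\qquad n\ge1,
\end{equation}
for some $r<1$ and some $\pi$-a.e.\ finite $M$. The random walk MH (RWMH) can have this property only when $\pi$ has an exponential moment (Mengersen and Tweedie, 1996; Jarner and Tweedie, 2003), so it fails on all thick-tailed targets.

The random dive MH (RDMH) of Dutta (2012) multiplies or divides the state by a random number $\e$ with density $g$ on $(-1,1)$. Dutta's main result, his Theorem 3, concerns $k=1$. It gives geometric ergodicity when $\pi$ is positive and continuous, $g$ is bounded below away from the origin, and
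\begin{equation}\label{eq:dutta}
\lim_{|x|\to\infty}\frac{\pi(x)}{\pi(x\e)}=|\e|^p\quad(0<|\e|<1),\qquad \int|\e|^{-s_0}g(\e)\,d\e<\infty
\end{equation}
for some $1<p\le\infty$ and $s_0>0$. He posed the case $k>1$ as an open problem. He also recalled the conjecture of Atchad\'e and Perron (2007) that a rejection probability bounded away from one should be enough, and noted that it would remove the condition on $g$.

The closest later work that we know is Dey and Bhattacharya (2016). They study a multivariate variant driven by a single $\e$, assume super-exponential tails, and mix in additive moves to deal with the coordinate hyperplanes. Other samplers for thick tails transform the state space (Johnson and Geyer, 2012; Yang et al., 2024; Bre\v sar and Mijatovi\'c, 2026), and the results about them do not concern RDMH.

In this article we answer Dutta's question by proving something stronger, which stays true when geometric ergodicity fails. Let $a(x)$ be the probability that a dive from $x$ is accepted. Call $\pi$ \emph{tame} if it is within constant factors of a function definable in an o-minimal structure. This includes every density given by a finite formula in arithmetic operations, powers, $\exp$, $\log$ and indicators of inequalities. Suppose that $\pi$ is tame, that
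\begin{equation}\tag{M}
\int\sum_{i=1}^k\big(|x_i|^s+|x_i|^{-s}\big)\,\pi(x)\,dx<\infty\quad\text{for some }s>0,
\end{equation}
and that $g$ is regular, for example uniform. We prove that \emph{the chain of accepted dives always has a spectral gap}. It follows that RDMH is geometrically ergodic exactly when $a$ is essentially bounded away from zero. It also follows that, from every starting point,
\[
\|K^n(x,\cdot)-\pi\|_{TV}\asymp\pi(a\le1/n)
\]
whenever $t\mapsto\pi(a\le t)$ is a doubling function, such as a power of $t$. The same method handles a $k$-dimensional weakening of \eqref{eq:dutta}, without tameness.

The chain of accepted moves was studied by Douc and Robert (2011). Deligiannidis and Lee (2018) showed what a spectral gap for it implies about asymptotic variances, and established such a gap for the independence sampler. For the uniform law on a convex body, the corresponding chain is the speedy walk of Kannan et al.\ (1997). Our task is to obtain a gap with no convexity, on a space that the chain has to cross by local moves.

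Section \ref{sec:rdmh} recalls the algorithm and Section \ref{sec:rwmh} writes it as a walk on a group. Section \ref{sec:conv} contains the convergence theorems. Section \ref{sec:appl} applies them to polynomial targets and computes an exact rate. Section \ref{sec:further} lists some open questions.

\section{Random dive MH}\label{sec:rdmh}
Let $G=(\R\setminus\{0\})^k$ and $\Y=(-1,1)\setminus\{0\}$. Vectors are multiplied and divided coordinatewise, and $|\cdot|$ is the maximum norm. We write $u\asymp v$ when $u/v$ lies between two positive constants. The constants $c,C$ may change from line to line.

Throughout, $\pi$ is a finite Borel probability density on $\R^k$, the state space is $\X=\{x\in G:\pi(x)>0\}$, and $g$ is an almost everywhere positive density on $\Y^k$. The following is Algorithm 6.1 of Dutta (2012), with the Jacobian taken in absolute value.

\begin{algo}[One step of RDMH from $x\in\X$]\normalfont\leavevmode
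\begin{enumerate}
\item Draw $\e\sim g$.
\item Independently for each $i$, put $\eta_i=\e_i$ or $\eta_i=1/\e_i$, with probability $1/2$ each.
\item Move to $x\eta$ with probability $\min\{1,\,|\eta_1\cdots\eta_k|\,\pi(x\eta)/\pi(x)\}$. Otherwise stay at $x$.
\end{enumerate}
\end{algo}

The acceptance probability $a(x)$ is positive on $\X$. With $\rho=1-a$,
\[
K(x,\cdot)=a(x)J(x,\cdot)+\rho(x)\delta_x .
\]
Here $J$ is the kernel of the accepted dives. It is reversible with respect to the probability measure $\tilde\pi$ proportional to $a\pi$.

\section{Relation to RWMH}\label{sec:rwmh}
RDMH is not an RWMH on $\R^k$, but it is a symmetric Metropolis walk on the multiplicative group $G$. Put
\[
\mu(dx)=\prod_{i=1}^k\frac{dx_i}{2|x_i|},\qquad f(x)=2^k|x_1\cdots x_k|\,\pi(x),\qquad \Log x=(\log|x_i|)_{i\le k}.
\]
The measure $\mu$ is invariant under multiplication and under inversion of coordinates, and $\pi=f\mu$. The multiplier $\eta$ has $\mu$-density $q(\eta)=|\hat\eta_1\cdots\hat\eta_k|\,g(\hat\eta)$, where $\hat\eta_i$ is whichever of $\eta_i^{\pm1}$ lies in $\Y$. We put $q=0$ on the null set where some $|\eta_i|=1$. Since $q(1/\eta)=q(\eta)$, the measure
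\[
W(dx,dy)=\pi(dx)a(x)J(x,dy)=\min\{f(x),f(y)\}\,q(y/x)\,\mu(dx)\mu(dy)
\]
is symmetric. Also
\begin{equation}\label{eq:a}
a(x)=\int\min\{1,f(x\eta)/f(x)\}\,q(\eta)\,\mu(d\eta),
\end{equation}
so $a$ is continuous on $\X$ if $\pi$ is continuous.

The usual criteria for RWMH (Roberts and Tweedie, 1996; Jarner and Hansen, 2000) ask for super-exponential tails. They do not apply here, because for positive continuous $\pi$ the function $f$ decays only exponentially in $\Log x$ near a coordinate hyperplane. We work instead with the forms
\[
\E_\pm(h)=\tfrac12\iint\big(h(x)\pm h(y)\big)^2\,W(dx,dy).
\]
With the inner product and norm of $L^2(\pi)$,
\begin{equation}\label{eq:forms}
\langle h,(I-K)h\rangle=\E_-(h),\qquad\langle h,(I+K)h\rangle=\E_+(h)+2\int h^2\rho\,d\pi .
\end{equation}
Let primes refer to a second a.e.\ positive proposal, and put $\delta_N=\int(q-Nq')_+\,d\mu$. Then $\delta_N\to0$ as $N\to\infty$. From $q\le Nq'+(q-Nq')_+$ we get
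\begin{equation}\label{eq:compare}
a\le Na'+\delta_N,\qquad \E_\pm(h)\le N\E'_\pm(h)+2\delta_N\|h\|^2 .
\end{equation}

\section{Convergence Properties}\label{sec:conv}
We cut $G$ into boxes, and each box into level sets of $f$. Writing a Metropolis kernel through level sets is a familiar device; see Rudolf and Ullrich (2018). For $\xi=(z,\s)\in\R^k\times\R$ let
\begin{gather*}
B_z=\{x\in G:\Log x\in z+[0,1)^k\},\qquad D(\xi)=\{x\in B_z:f(x)>e^\s\},\\
v(\xi)=\mu(D(\xi)),\qquad w(\xi)=e^\s v(\xi)^2 .
\end{gather*}
Thus $w(\xi)$ measures the stationary flow inside the cell $D(\xi)$ at level $e^\s$. We have $v\le\mu(B_z)=1$ and $e^\s v(\xi)\le\pi(B_z)\le1$, so
\begin{equation}\label{eq:wbound}
w(\xi)\le\min\{e^{-|\s|},\pi(B_z)\}.
\end{equation}
We write $\Lambda(z,t)=\{x\in G:|\Log x-z|\le t\}$, and we often use
\begin{equation}\label{eq:layer}
m/2\le\sum_{\s\in\Z}e^\s\,\I(e^\s<m)\le2m,\qquad m\ge0 .
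\end{equation}

Say that $\Psi:\R^n\to[0,\infty)$ \emph{climbs} if there are $\lambda>1$ and positive integers $L,R$ such that every $\xi$ with $|\xi|\ge R$ lies within distance $L$ of some $\xi'$ with $\Psi(\xi')\ge\lambda\Psi(\xi)$. By iteration, for every $N\ge1$,
\begin{equation}\label{eq:climb}
|\xi|\ge R+NL\ \Longrightarrow\ \Psi(\xi')\ge\lambda^N\Psi(\xi)\ \text{ for some $\xi'$ with }|\xi'-\xi|\le NL .
\end{equation}

\noindent\textbf{Assumption (C).} The function $w$ climbs.

\medskip
\noindent\textbf{Assumption (P).} The proposal is \emph{regular}: $g$ is bounded away from zero on $\{\min_i|\e_i|>\delta\}$ for every $\delta\in(0,1)$, and $\sum_{z\in\Z^k}\sup_{B_z}q<\infty$.

\medskip
The sum in (P) is finite if $g$ is bounded, and more generally if $g(\e)\le C\prod_i|\e_i|^{-1}(1-\log|\e_i|)^{-2}$. Assumption (C) involves only the target. It is verified in Theorems \ref{thm:tame} and \ref{thm:radial}.

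In the next two lemmas $h$ is bounded, the points $\xi=(z,\s)$ and $\xi'=(z',\s')$ range over $\Z^{k+1}$, and
\[
E_\pm(\xi,\xi')=\int_{D(\xi)}\int_{D(\xi')}\big(h(x)\pm h(y)\big)^2\mu(dy)\mu(dx).
\]
The constants do not depend on $h$.

\begin{lemma}\label{lem:short}
Assume (P). For every integer $\ell\ge0$,
\[
\sum_{|\xi-\xi'|\le\ell}e^\s E_\pm(\xi,\xi')\le C_\ell\,\E_\pm(h).
\]
\end{lemma}
\begin{proof}
A pair $(x,y)$ determines $z$ and $z'$. If it belongs to $D(\xi)\times D(\xi')$ with $|\xi-\xi'|\le\ell$, then $|\Log(y/x)|\le\ell+1$ and $e^\s<e^\ell\min\{f(x),f(y)\}$. By \eqref{eq:layer}, its total weight on the left is at most $2(2\ell+1)e^\ell\min\{f(x),f(y)\}$. By (P), $q$ is a.e.\ bounded away from zero on $\Lambda(0,\ell+1)$.
\end{proof}

On a thin ridge of $f$, most accepted dives may be long ones. The next lemma controls them by charging each to the larger of the two cells that it joins.

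\begin{lemma}\label{lem:long}
Assume (P). Put $s(\xi)=v(\xi)\int_{D(\xi)}h^2d\mu$ and $S(h)=\sum_\xi e^\s s(\xi)$. Then, for either sign,
\[
\int h^2a\,d\pi\le C\,S(h)+16\,\E_\pm(h).
\]
\end{lemma}
\begin{proof}
The function $Q(z)=\sup_{\Lambda(z,1)}q$ is summable over $\Z^k$, and $q(y/x)\le Q(z'-z)$ for $x\in B_z$, $y\in B_{z'}$. By \eqref{eq:layer},
\[
\int h^2a\,d\pi\le2\sum_{\s,z,z'}e^\s\int_{D(z,\s)}\int_{D(z',\s)}h(x)^2q(y/x)\,\mu(dy)\mu(dx).
\]
If $v(z',\s)\le v(z,\s)$, the double integral is at most $Q(z'-z)s(z,\s)$. Otherwise we use $h(x)^2\le2h(y)^2+2(h(x)\pm h(y))^2$ to bound it by
\[
2Q(z'-z)s(z',\s)+2\int_{D(z,\s)}\int_{D(z',\s)}\big(h(x)\pm h(y)\big)^2q(y/x)\,\mu(dy)\mu(dx).
\]
Summing, and using \eqref{eq:layer} again, gives the claim with $C=6\sum_zQ(z)$.
\end{proof}

We come to the central result. It makes no assumption on the size of $a$.

\begin{theorem}\label{thm:main}
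Assume (C) and (P). There is $\kappa\in(0,1]$ such that, for all $h\in L^2(\tilde\pi)$,
\begin{equation}\label{eq:main}
\E_-(h)\ge\kappa\inf_{b\in\R}\int(h-b)^2a\,d\pi,\qquad\E_+(h)\ge\kappa\int h^2a\,d\pi .
\end{equation}
Equivalently, the kernel $J$ of the accepted dives has norm at most $1-\kappa$ on the mean zero functions of $L^2(\tilde\pi)$.
\end{theorem}
\begin{proof}
Both sides of each inequality are continuous on $L^2(\tilde\pi)$, so we may take $h$ bounded. Expanding the square gives $E_+(\xi,\xi)\ge2s(\xi)$. Lemma \ref{lem:short} then gives $S(h)\le C\E_+(h)$, and Lemma \ref{lem:long} gives the second inequality.

For the first, let $\Xi=\{\xi\in\Z^{k+1}:v(\xi)>0\}$, and let $h_\xi$ be the $\mu$-average of $h$ over $D(\xi)$. Fix $\xi_0\in\Xi$ and subtract a constant from $h$ so that $h_{\xi_0}=0$. Expanding the square again,
\begin{equation}\label{eq:S}
S(h)=\tfrac12\sum_{\xi\in\Xi}e^\s E_-(\xi,\xi)+\Sigma,\qquad\Sigma:=\sum_{\xi\in\Xi}w(\xi)h_\xi^2 .
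\end{equation}
Here $\Sigma<\infty$, because $\sum w(\xi)\le\sum e^\s v(\xi)\le2$. By the two lemmas, it remains to prove that $\Sigma\le C\E_-(h)$.

For real $\xi'=(z',\s')$, the box $B_{z'}$ is covered by $2^k$ boxes with integer index. Rounding $\s'$ down, we find a lattice point within distance one of $\xi'$ at which $w\ge e^{-1}4^{-k}w(\xi')$. Apply \eqref{eq:climb} to $w$, put $\ell=NL+1$, and fix $N$ so large that $e^{-1}4^{-k}\lambda^N\ge4(2\ell+1)^{k+1}$. We obtain a finite set $\Xi_0\subset\Xi$ and a map $T:\Xi\setminus\Xi_0\to\Xi$ with
\begin{equation}\label{eq:T}
|T\xi-\xi|\le\ell,\qquad w(T\xi)\ge4(2\ell+1)^{k+1}w(\xi).
\end{equation}
In particular $v(\xi)\le e^{\ell/2}v(T\xi)$. By Jensen's inequality, for $\xi,\xi'\in\Xi$,
\begin{equation}\label{eq:jensen}
w(\xi)(h_\xi-h_{\xi'})^2\le\frac{v(\xi)}{v(\xi')}\,e^\s E_-(\xi,\xi').
\end{equation}
Taking $\xi'=\xi_0$ and using Lemma \ref{lem:short}, we see that the finitely many terms of $\Sigma$ with $\xi\in\Xi_0$ total at most $C\E_-(h)$. For the other terms, \eqref{eq:T} and \eqref{eq:jensen} give
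\[
w(\xi)h_\xi^2\le2e^{\ell/2}e^\s E_-(\xi,T\xi)+\frac{w(T\xi)\,h_{T\xi}^2}{2(2\ell+1)^{k+1}} .
\]
Each point has at most $(2\ell+1)^{k+1}$ preimages under $T$. Summing and using Lemma \ref{lem:short}, we get $\Sigma\le C\E_-(h)+\Sigma/2$, as required.
\end{proof}

Our first deduction concerns geometric ergodicity and does not need (P). It also shows that (C) excludes no geometrically ergodic chain. The necessity of a lower bound on $a$ goes back to Roberts and Tweedie (1996), and that of (M) is the multiplicative form of the theorem of Jarner and Tweedie (2003).

\begin{theorem}\label{thm:ge}
Let $a_0$ be the $\pi$-essential infimum of $a$. RDMH is geometrically ergodic if and only if (C) holds and $a_0>0$. This property does not depend on the a.e.\ positive density $g$, and it implies (M). When it holds, there are $C<\infty$ and $r<1$ such that
\begin{equation}\label{eq:pointwise}
\|K^n(x,\cdot)-\pi\|_{TV}\le C\big(1+1/f(x)\big)r^n
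\end{equation}
for every $x\in\X$ with $a(x)\ge a_0$, and so for every $x\in\X$ if $\pi$ is continuous.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} By \eqref{eq:compare}, the condition $a_0>0$ does not depend on $g$. The uniform density satisfies (P), so for it Theorem \ref{thm:main} gives $\E_\pm(h)\ge c\|h\|^2$ for all $h$ of $\pi$-mean zero. By \eqref{eq:compare} the same holds for $g$, with a smaller $c$. By \eqref{eq:forms}, $K$ has norm $r_0<1$ on such functions.

Choose $N$ with $\int(q-N)_+d\mu\le a_0/2$, and put $r_1=1-a_0/2$. Write $K=K_1+K_2$, where
\[
K_1(x,dy)=\min\{q(y/x),N\}\min\{1,f(y)/f(x)\}\,\mu(dy)\le N\pi(dy)/f(x).
\]
The set $\{a\ge a_0\}$ is absorbing because $J(x,\cdot)\ll\pi$. On it $K_21\le r_1$ and $K_2(1/f)\le r_1/f$. Apply the identity $K^n=K_2^n+\sum_{j<n}K_2^jK_1K^{n-1-j}$ to $h=\I_A-\pi(A)$. This gives
\[
|K^nh(x)|\le r_1^n+\frac N{f(x)}\sum_{j=0}^{n-1}r_1^j\,r_0^{n-1-j},
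\]
and \eqref{eq:pointwise} follows.

\emph{Necessity.} Assume \eqref{eq:ge}. We first recall why this gives a spectral gap (Roberts and Rosenthal, 1997). Let $h$ be bounded and supported in a set on which $M$ is bounded, and let $h_0=h-\pi(h)$. Then $\langle h_0,K^{2n}h_0\rangle=\langle h,K^{2n}h_0\rangle=O(r^{2n})$, so the spectral measure of $h_0$ is carried by $[-r,r]$. Such $h_0$ are dense among the mean zero functions. With $\beta=(1-r)/8$ we conclude that
\begin{equation}\label{eq:cond}
W(A\times A^c)=\E_-(\I_A)\ge4\beta\,\pi(A)\qquad\text{whenever }\pi(A)\le1/2 .
\end{equation}
The left side is at most $\int_Aa\,d\pi$ and $\pi$ has no atoms, so $a_0\ge4\beta$.

Choose an integer $L$ such that $\min\{q,L\}$ has integral at least $1-\beta$ over $\Lambda(0,L)$. Let $p(t)=1-\pi(\Lambda(0,t))$. For large $t$, \eqref{eq:cond} with $A=\Lambda(0,t)^c$ gives $4\beta p(t)\le p(t)-p(t+L)+\beta p(t)$. Hence $p$ decays exponentially, which is (M). In the same way, $A=\Lambda(z,t)$ gives
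\begin{equation}\label{eq:grow}
\pi(\Lambda(z,t+L))\ge(1+3\beta)\,\pi(\Lambda(z,t))\qquad\text{if }\pi(\Lambda(z,t))\le1/2 .
\end{equation}

It remains to prove (C). If $a(x)\ge4\beta$, then by \eqref{eq:a} the set $U_x=\{y\in\Lambda(\Log x,L):f(y)>\beta f(x)\}$ has $\mu(U_x)\ge2\beta/L$. So $U_x$ meets some box in measure at least a constant $\delta>0$. We may assume that $\delta\le v(z_0,\s_0)$ for a fixed point $(z_0,\s_0)$. Choose $b$ with $e^b\delta^2\ge2$.

Only points $\xi$ with $v(\xi)>0$ need to be considered. Taking $x\in D(\xi)$ with $a(x)\ge4\beta$, we get
\[
1\ge\pi(\Lambda(z,L+1))\ge\pi(U_x)\ge(2\beta^2/L)\,e^\s .
\]
If $|z|$ exceeds a constant $R_N$, then $\pi(\Lambda(z,NL+1))\le1/2$, and \eqref{eq:grow} shows that $\Lambda(z,NL+1)$ contains a point $x'$ with $a(x')\ge4\beta$ and $f(x')\ge cN^{-k}(1+3\beta)^Ne^\s$. Fix $N$, independently of $\xi$, so large that $\beta f(x')\ge e^{\s+b}$. For the box $B_{z'}$ supplied by $U_{x'}$ we then have $w(z',\s+b)\ge2e^\s\ge2w(\xi)$, and $|z'-z|$ is bounded. If instead $|z|\le R_N$ and $|\xi|$ is large, then $\s+b\le\s_0$, because $\s$ is bounded above. In that case $w(z_0,\s+b)\ge2e^\s\ge2w(\xi)$. Thus $w$ climbs.
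\end{proof}

When $a_0=0$, Theorem \ref{thm:main} still determines the speed of convergence. Put
\[
F(t)=\pi(a\le t).
\]
For the upper bound we use the method of weak Poincar\'e inequalities (R\"ockner and Wang, 2001; Andrieu et al., 2022). For other lower bounds in terms of rejection probabilities see Brown and Jones (2022).

\begin{theorem}\label{thm:rate}
Assume (C) and (P), and let $x\in\X$.
\begin{itemize}
\item[(a)] There is $c_x>0$ such that $\|K^n(x,\cdot)-\pi\|_{TV}\ge\frac12F(c_x/n)$ for all large $n$.
\item[(b)] Let $\Phi\ge F$ be positive and nondecreasing on $(0,1]$, with $\Phi(2t)\le\Delta\Phi(t)$ for some constant $\Delta$ and all $t\le1/2$. Then $\|K^n(x,\cdot)-\pi\|_{TV}\le C_x\Phi(1/n)$.
\end{itemize}
In particular, for $\gamma>0$ the distance is $O(n^{-\gamma})$ if and only if $F(t)=O(t^\gamma)$. If $F(2t)\le\Delta F(t)$ for all $t>0$, the distance is of exact order $F(1/n)$.
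\end{theorem}
\begin{proof}
The $\pi$-density of $J(x,\cdot)$ is
\[
p(y)=\frac{q(y/x)}{a(x)\max\{f(x),f(y)\}}\le M:=\frac{\sup q}{a(x)f(x)} .
\]
Conditioning on the time of the first accepted dive gives
\begin{equation}\label{eq:first}
K^n(x,\cdot)=\rho(x)^n\delta_x+\sum_{j=0}^{n-1}\rho(x)^ja(x)\,JK^{n-1-j}(x,\cdot).
\end{equation}

(a) By (P), $q(\eta)\to0$ as $|\Log\eta|\to\infty$. Hence both $|\Log y|$ and $f(y)$ are bounded on $\{p>1/4\}$. Considering only dives into one fixed cell of positive measure, we see that $a$ is bounded away from zero on that set. So, for small $t$, the set $A_t=\{a\le t\}$ does not contain $x$, and $p\le1/4$ on it.

A chain started from $J(x,\cdot)$ has law at most $M\pi$ at all times. At any given step it therefore makes an accepted dive into $A_t$ with probability at most $M\,W(G\times A_t)\le MtF(t)$. Thus $JK^m(x,A_t)\le(\frac14+mMt)F(t)$. With $t=1/(4Mn)$, \eqref{eq:first} gives $K^n(x,A_t)\le\frac12\pi(A_t)$, which proves (a).

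(b) Let $|h|\le1$ and $0<t\le1$. The infimum in \eqref{eq:main} is attained at some $b\in[-1,1]$. Splitting $\int(h-b)^2d\pi$ over $A_t$ and its complement,
\[
\Var_\pi h\le\E_-(h)/(\kappa t)+4F(t).
\]
By \eqref{eq:forms} and \eqref{eq:main} we have $I+K\ge\kappa I$, and hence $I-K^2\ge\kappa(I-K)$. Therefore
\[
\Var_\pi Kh\le\Var_\pi h-\kappa\,\E_-(h)\le(1-\kappa^2t)\Var_\pi h+4\kappa^2tF(t).
\]
So the nonincreasing sequence $u_n=\sup_{|h|\le1}\Var_\pi K^nh$ satisfies $u_{2n}\le e^{-\kappa^2tn}u_n+4F(t)$. Fix an integer $i\ge0$ with $\exp(-\kappa^22^i)\le1/(2\Delta)$, and take $t=2^i/n$. For $n\ge2^i$ we get
\[
\frac{u_{2n}}{\Phi(1/(2n))}\le\frac12\,\frac{u_n}{\Phi(1/n)}+4\Delta^{i+1}.
\]
Hence $u_n\le C\Phi(1/n)$, first for powers of two and then for all $n$. By reversibility,
\[
|JK^m(x,A)-\pi(A)|=\big|\Cov_\pi\big(K^{\lfloor m/2\rfloor}p,\,K^{\lceil m/2\rceil}\I_A\big)\big|\le Mu_{\lfloor m/2\rfloor}.
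\]
Use this for the terms $j\le n/2$ of \eqref{eq:first}. The remaining terms have total weight at most $\rho(x)^{n/2}$. This is $O(\Phi(1/n))$, since the doubling condition bounds $\Phi(1/n)$ below by a power of $1/n$.
\end{proof}

\begin{corr}\label{cor:clt}
Assume (C) and (P), and let $h\in L^2(\pi)$ have mean zero. The ergodic averages of $h$ along the stationary RDMH chain have finite asymptotic variance if and only if $\int h^2/a\,d\pi<\infty$. In that case they satisfy a $\sqrt n$ central limit theorem.
\end{corr}
\begin{proof}
Corollary 1 of Deligiannidis and Lee (2018) states this equivalence for every irreducible reversible chain whose jump kernel has a right spectral gap. Theorem \ref{thm:main} supplies the gap. For reversible ergodic chains, finite asymptotic variance implies the central limit theorem (Kipnis and Varadhan, 1986).
\end{proof}

We now turn to the class of densities that satisfy (C). An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$, called definable, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and in which each subset of $\R$ is a finite union of points and intervals. A function is definable if its graph is. We may always assume that $\exp$ is definable (Wilkie, 1996; Speissegger, 1999). We use the following facts from van den Dries (1998, Chapters 1, 3, 6 and 7).
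\begin{enumerate}
\item A set described by a first order formula in definable sets is definable.
\item From a definable family of nonempty sets one can choose a point definably.
\item A definable function on a half line $(t_0,\infty)$ is eventually $C^1$ and monotone.
\item The members of a definable family of subsets of $\R$ have a uniformly bounded number of components. Their endpoints are therefore definable functions of the parameter.
\end{enumerate}
Recall that $\pi$ is \emph{tame} if $c\pi_0\le\pi\le C\pi_0$ for a definable $\pi_0$. The next lemma uses curve selection, in the manner of the gradient inequality of Kurdyka (1998).

\begin{lemma}\label{lem:curve}
If $\Psi:\R^n\to[0,\infty)$ is definable and $\Psi(\xi)\le Ce^{-c|\xi|}$ with $c>0$, then $\Psi$ climbs.
\end{lemma}
\begin{proof}
Let $Z$ be the set of $\xi$ such that $\Psi(\xi')<e^{c/2}\Psi(\xi)$ whenever $|\xi'-\xi|\le2$. It is definable, and $\Psi>0$ on it. We must show that $Z$ is bounded. If it is not, then $\{|\xi|:\xi\in Z\}$ contains a half line, and there is a definable curve $\gamma$ in $Z$ with $|\gamma(t)|=t$ for large $t$.

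Put $\phi(t)=-\log\Psi(\gamma(t))\ge ct-\log C$. The derivatives $\gamma_i'$ and $\phi'$ are definable, so they have limits in $[-\infty,\infty]$. These are also the limits of $\gamma_i(t)/t$ and $\phi(t)/t$. Hence $|\lim\gamma_i'|\le1$ and $\lim\phi'\ge c$. For large $t$ it follows that $|\gamma(t-1)-\gamma(t)|\le2$ and $\phi(t)-\phi(t-1)\ge c/2$. This contradicts $\gamma(t)\in Z$.
\end{proof}

The lemma cannot be applied to $w$ itself, because definability is not in general preserved by integration. We get around this by comparing a volume with a lattice sum of a definable function of more variables. The exponential gain in \eqref{eq:climb} survives the summation.

\begin{theorem}\label{thm:tame}
Every tame density that satisfies (M) satisfies (C). Consequently Theorems \ref{thm:main} and \ref{thm:rate} and Corollary \ref{cor:clt} hold for all such densities and all regular proposals. For a tame density and any a.e.\ positive $g$, RDMH is geometrically ergodic if and only if (M) holds and $\rho$ is essentially bounded away from one.
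\end{theorem}
\begin{proof}
Only the first assertion needs proof. If $e^{-b}f_0\le f\le e^bf_0$, then $w(z,\s)\le e^bw_0(z,\s-b)$, and likewise with $w$ and $w_0$ exchanged. By \eqref{eq:climb} with $\lambda^N>e^{2b}$, $w$ climbs if $w_0$ does. So we may assume that $f$ is definable.

\underline{\emph{Step I: volumes as lattice sums.}} Let $\mu_1(dt)=dt/(2|t|)$, and let $A$ be a Borel set with compact closure in $G$. Put $H_0^A=\I_A$, and for real $j_1,\dots,j_k$ define successively
\begin{multline*}
H_i^A(j_1,\dots,j_i;x_{i+1},\dots,x_k)\\
=e^{j_i}\,\mu_1\big\{x_i:H^A_{i-1}(j_1,\dots,j_{i-1};x_i,\dots,x_k)>e^{j_i}\big\}.
\end{multline*}
The last of these, $H^A=H_k^A$, is a function on $\R^k$ that increases with $A$. Markov's inequality gives $H_i^A\le\int H^A_{i-1}\,\mu_1(dx_i)$. By \eqref{eq:layer}, $\sum_{j_i\in\Z}H_i^A$ is within a factor two of the same integral. Hence, by Fubini's theorem,
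\begin{equation}\label{eq:H1}
H^A(j)\le\mu(A),\qquad2^{-k}\mu(A)\le\sum_{j\in\Z^k}H^A(j)\le2^k\mu(A).
\end{equation}
For $j\in\R^k$ put $j_i^*=\lfloor j_i\rfloor-i+1$. We claim that $H_i^A(j;\cdot)\le e^iH_i^A(j^*;\cdot)$. Indeed, if this holds for $i-1$, then $H^A_{i-1}(j;\cdot)>e^{j_i}$ implies $H^A_{i-1}(j^*;\cdot)>e^{j_i^*}$, and $e^{j_i}\le e^ie^{j_i^*}$. Thus
\begin{equation}\label{eq:H2}
H^A(j)\le e^kH^A(j^*),\qquad j^*\in\Z^k,\quad|j^*-j|\le k .
\end{equation}

\underline{\emph{Step II: a definable function that climbs.}} On $\R^{2k+1}$ put
\[
\Psi(\xi,j)=e^{\s/2}H^{D(\xi)}(j).
\]
Each stage of Step I takes the $\mu_1$-measure of the members of a definable family of subsets of $\R$. By fact 4 this is a sum of boundedly many differences of logarithms of definable functions. So $\Psi$ is definable.

By (M), $\pi(B_z)\le Ce^{-s|z|}$. Then \eqref{eq:wbound} and \eqref{eq:H1} give $\Psi(\xi,j)\le w(\xi)^{1/2}\le Ce^{-c|\xi|}$. Next, $B_z$ is a product of sets of $\mu_1$-measure one, so $H_i^{D(\xi)}\le e^{j_i}$. It follows that $H^{D(\xi)}(j)$ vanishes unless $0>j_1>\dots>j_k$, and is then at most $e^{j_k}=e^{-|j|}$. Hence also $\Psi(\xi,j)\le e^{|\xi|/2-|j|}$. A geometric mean of the two bounds, with a small weight on the second, gives $\Psi(\xi,j)\le Ce^{-c(|\xi|+|j|)}$. By Lemma \ref{lem:curve}, $\Psi$ climbs. Let $\lambda,L,R$ be its constants.

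\underline{\emph{Step III: summation.}} Let $|\xi|\ge R+NL$ and $m=NL+1$. For each integer $\tau$ with $|\tau-\s|\le m$ put $A_\tau=\{x\in\Lambda(z,m):f(x)>e^\tau\}$. For each $j\in\Z^k$, \eqref{eq:climb} gives a point $(\xi',j')$ within $NL$ of $(\xi,j)$ with $\lambda^N\Psi(\xi,j)\le\Psi(\xi',j')$. Since $D(\xi')\subset A_{\lfloor\s'\rfloor}$, \eqref{eq:H2} yields
\[
\lambda^N\Psi(\xi,j)\le e^{k+1/2}\sum_\tau e^{\tau/2}\sum_{l\in\Z^k,\ |l-j|\le m+k}H^{A_\tau}(l).
\]
Sum over $j$, use \eqref{eq:H1} on both sides, and cover $\Lambda(z,m)$ by $O(m^k)$ boxes with integer index. With constants that depend only on $k$,
\[
\lambda^Nw(\xi)^{1/2}\le Cm^k\sum_\tau e^{\tau/2}\mu(A_\tau)\le Cm^{2k+1}\max_{\xi''\in\Z^{k+1},\ |\xi''-\xi|\le m+1}w(\xi'')^{1/2}.
\]
For large $N$ we have $\lambda^N\ge2Cm^{2k+1}$. So $w$ climbs.
\end{proof}

For bounded $\pi$, condition (M) says only that $\int|x|^s\pi(x)dx<\infty$ for some $s>0$. Indeed, splitting at $|x|=t^{-1/k}$ then gives $\pi(|x_i|\le t)\le Ct^{1/k}+Ct^{s/k}$.

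\medskip
\noindent\textbf{Remark:} Theorem \ref{thm:tame} proves the Atchad\'e--Perron conjecture, in the form quoted by Dutta, for RDMH on tame targets that satisfy (M). Neither hypothesis can be dropped. Take $k=1$ and $f(x)\propto\exp\{-V(|\Log x|)\}$, with $V$ continuous and nondecreasing. Short dives towards $|x|=1$ are always accepted, so $\inf a>0$. For $V(t)=2\log(1+t)$ the target is tame, but (M) fails. If $V(t)\ge t$ and $V$ is constant on arbitrarily long intervals, then (M) holds, but (C) fails at the midpoints of these intervals. By Theorem \ref{thm:ge}, neither chain is geometrically ergodic.

\medskip
A density that satisfies \eqref{eq:dutta} need not be tame. The next theorem covers such densities in every dimension.

\begin{theorem}\label{thm:radial}
Let $\pi$ be bounded and bounded away from zero on compact subsets of $\R^k$. If
\begin{equation}\label{eq:radial}
\limsup_{|x|\to\infty}\frac{\pi(x)}{\pi(x\e)}<|\e_1\cdots\e_k|
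\end{equation}
for one $\e\in\Y^k$, then (C) holds. If \eqref{eq:radial} holds for all $\e$ in a set of positive Lebesgue measure, then RDMH is geometrically ergodic for every a.e.\ positive $g$.
\end{theorem}
\begin{proof}
If $f(x\eta)\ge\lambda f(x)$ on $B_z$, then the invariance of $\mu$ gives $w(z+\Log\eta,\s+\log\lambda)\ge\lambda w(z,\s)$ for all $\s$. By \eqref{eq:radial}, there are $t$ and $\lambda>1$ such that this applies with $\eta=\e$ whenever $\max_iz_i\ge t$.

Now let $\max_iz_i<t$. Choose $b$ such that $\sup\pi\le e^{b-1}\inf\pi$ on the cube $\{|x|\le e^{t+1}\}$. If some $z_i\le t-b$, then multiplying $x_i$ by $e^b$ keeps $B_z$ inside the cube and multiplies $f$ by at least $e$, so the same observation applies. The remaining $z$ form a bounded set, and on their boxes $f$ lies between two positive constants. For them $w=0$ when $\s$ is large, and $w=e^\s$ when $-\s$ is large. This proves (C).

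Suppose that \eqref{eq:radial} holds on a set $E$ of positive measure. Fatou's lemma in \eqref{eq:a} gives $\liminf_{|x|\to\infty}a(x)\ge\int_Eq\,d\mu>0$. For $x$ in a bounded set, $f(x\eta)\ge cf(x)$ for all $\eta\in(1/2,1)^k$. So $\inf a>0$, and Theorem \ref{thm:ge} applies.
\end{proof}

For $k=1$ the first condition in \eqref{eq:dutta} implies \eqref{eq:radial} for every $\e$, since $|\e|^p<|\e|$. So Theorem \ref{thm:radial} contains Theorem 3 of Dutta (2012). It removes the continuity of $\pi$, the existence of the limit and the moment condition on $g$. Positive $\e$ suffice, so the two tails may behave differently. In any dimension, \eqref{eq:radial} holds on $(\delta,2\delta)^k$ for small $\delta$ if $\pi(x)\asymp\varphi(|x|)$ with $\varphi$ regularly varying of index less than $-k$.

\section{Application}\label{sec:appl}
Dutta expected geometric ergodicity to persist in higher dimensions for many targets, especially thick-tailed ones. We first decide exactly when it does for densities built from polynomials. We then compute the rate for a thick-tailed target on which it fails.

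\subsection{Exploring polynomial targets}
Let $P(x)=\sum_\alpha c_\alpha x^\alpha$ be a polynomial with $\inf_{\R^k}P>0$, and put $P^*(x)=\sum_\alpha|c_\alpha x^\alpha|$. Call $P$ \emph{nondegenerate} if $P\ge cP^*$ for some $c>0$. The Newton polytope of $P$ is the convex hull of $\{\alpha:c_\alpha\ne0\}$. By a theorem of Mikhailov and Gindikin (see Gindikin and Volevich, 1992), $P$ is nondegenerate exactly when, for every face $\Gamma$ of this polytope, $\sum_{\alpha\in\Gamma}c_\alpha x^\alpha$ has no zero in $G$. Our proof uses only the definition.

\begin{theorem}\label{thm:newton}
Let $\pi$ be a probability density of one of the forms
\[
\text{(i)}\ \ \pi\propto\prod_{l=1}^NP_l^{-m_l}\quad(m_l>0),\qquad\qquad\text{(ii)}\ \ \pi\propto e^{-P_1},
\]
where the $P_l$ are polynomials with positive infimum. For every a.e.\ positive $g$, RDMH is geometrically ergodic if and only if every $P_l$ is nondegenerate.
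\end{theorem}
\begin{proof}
Suppose that $P_l\ge cP_l^*$ for all $l$, with $c<1$. For $|\eta|\le c$,
\[
P_l(x\eta)\le P_l(0)+cP_l^*(x)\le P_l(0)+P_l(x).
\]
In both cases $\pi(x\eta)/\pi(x)$ is then bounded away from zero, so $\inf a>0$. Since $\pi$ is tame, it remains to check (M).

Let $\psi_l(u)$ be the maximum of $\alpha\cdot u$ over the exponents $\alpha$ of $P_l$. This function is nonnegative, Lipschitz and positively homogeneous, and $\log P_l(x)=\psi_l(\Log x)+O(1)$. In case (i), $f(x)\asymp e^{-\psi(\Log x)}$ with $\psi(u)=\sum_lm_l\psi_l(u)-\sum_iu_i$. If $\psi(u)\le0$ for some $u\ne0$, then $f$ is bounded away from zero wherever $\Log x$ is within distance one of the ray through $u$. That set has infinite $\mu$-measure, which is impossible. So $\psi(u)\ge c|u|$, and (M) follows. In case (ii) the same argument excludes any $u\ne0$ with $\psi_1(u)=0$ and $\sum_iu_i\ge0$. By compactness of the unit sphere, $m\psi_1(u)-\sum_iu_i\ge c|u|$ for some large $m$. As $e^{-P_1}\le CP_1^{-m}$, (M) follows again.

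Conversely, suppose that one of the polynomials, say $P_1$, is degenerate. Choose $x_n\in G$ with $P_1(x_n)/P_1^*(x_n)\to0$. The polynomials $\eta\mapsto P_l(x_n\eta)/P_l^*(x_n)$ have bounded degree, and the absolute values of their coefficients sum to one. Along a subsequence they converge to nonzero polynomials $\bar P_l\ge0$. Each $\bar P_l$ is positive almost everywhere, and $\bar P_1(1,\dots,1)=0$. So for almost every $\eta$ all the ratios $P_l(x_n)/P_l(x_n\eta)$ have finite limits, and the first limit is zero. Because $\inf P_1>0$, this also forces $P_1(x_n\eta)-P_1(x_n)\to\infty$. In both cases $f(x_n\eta)/f(x_n)\to0$ for almost every $\eta$, and \eqref{eq:a} gives $a(x_n)\to0$. Since $a$ is continuous, $a_0=0$, and Theorem \ref{thm:ge} completes the proof.
\end{proof}

On the real line every positive polynomial is nondegenerate, so the obstruction appears only for $k\ge2$.

\paragraph{Example 1.} For positive definite $A$, the polynomial $1+(x-\theta)^{\mathsf T}A(x-\theta)$ is comparable to $1+|x|^2$, and so it is nondegenerate. Hence RDMH is geometrically ergodic for every multivariate normal and every multivariate $t$ density, whatever the location, correlations and degrees of freedom.

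\paragraph{Example 2.} RDMH is geometrically ergodic for $\pi\propto\exp(-x_1^2-x_1^2x_2^2-x_2^2)$, a standard target on which RWMH is not (Roberts and Tweedie, 1996; Jarner and Hansen, 2000). It is not geometrically ergodic for the strongly log-concave density $\pi\propto\exp\{-x_1^2-x_2^2-(x_1-x_2)^4\}$. For the latter, $P$ grows quadratically along the diagonal and $P^*$ grows quartically.

\paragraph{Example 3.} Consider linear regression with $t_\nu$ errors of unit scale, a flat prior and a design matrix of full column rank with rows $d_l$. The posterior has the form (i), with $P_l=1+(y_l-d_l\cdot x)^2/\nu$. If $d_l$ has at most one nonzero entry, then $P_l$ is nondegenerate. Otherwise $P_l$ is constant along a line on which $P_l^*$ is unbounded. So RDMH is geometrically ergodic exactly when no observation involves two coefficients. However, the posterior is bounded and has a fractional moment, because it is dominated by a multiple of the density of an affine image of $k$ independent $t_\nu$ variables. For regular proposals the accepted dives therefore have a spectral gap for every such design.

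\subsection{Exploring a thick-tailed target}
Let $\nu>0$, let $g$ be uniform on $\Y^2$, and let
\[
\pi(x)\propto\big[\{1+(x_1+x_2)^2\}\{1+(x_1-x_2)^2\}\big]^{-(\nu+1)/2}.
\]
Under $\pi$, the variables $T_1=x_1+x_2$ and $T_2=x_1-x_2$ are independent scaled $t_\nu$ variables.

\begin{corr}
For this target, $\|K^n(x,\cdot)-\pi\|_{TV}\asymp n^{-\nu}$ for every $x\in G$, with constants depending on $x$. For $\nu>2$, the ergodic average of $x_1$ has finite asymptotic variance if and only if $\nu>3$.
\end{corr}
\begin{proof}
Put $p=\nu+1$ and
\[
r=|x_1|+|x_2|=\max_i|T_i|,\qquad d=\big||x_1|-|x_2|\big|=\min_i|T_i|,\qquad\theta=\frac{1+d}{1+r}.
\]
Then $\pi\asymp\{(1+r)(1+d)\}^{-p}$. We show that $a\asymp\theta$.

The event $\{1/4<\eta_1<1/2,\ |\eta_2-\eta_1|\le\theta/8\}$ has probability at least $c\theta$. On it $y=x\eta$ has $r(y)\le r$ and $1+d(y)\le2(1+d)$, so $f(y)\ge cf(x)$. Hence $a\ge c\theta$.

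For the reverse bound we may assume that $\theta\le1/2$. Then $r\ge1$ and $|x_1|,|x_2|\ge r/4$, so $f(x)\asymp r^{-2\nu}\theta^{-p}$. Let $U=\max_i\log|\eta_i|$, $Z=\log|\eta_1/\eta_2|$ and $b=\log|x_1/x_2|$. We have $r(y)\asymp re^U$, $d(y)=r(y)\tanh(|Z+b|/2)$ and $f(y)\le Cr(y)^2\{r(y)d(y)\}^{-p}$. Therefore
\[
\frac{f(y)}{f(x)}\le C\left(\frac{\theta e^{-\beta U}}{\min\{1,|Z+b|\}}\right)^p,\qquad\beta=\frac{2\nu}{\nu+1}<2 .
\]
The variables $\log|\eta_i|$ are independent and double exponential, so $(U,Z)$ has density $\frac14\exp\big(-|u|-\big|u-|z|\big|\big)$. This is at most $e^{2u-|z|/2}$ for $u<0$, and at most $e^{-u/2-|z|/2}$ for $u\ge0$. Since $p>1$, uniformly in $b$ and $t>0$,
\[
\int\min\Big\{1,\Big(\frac t{\min\{1,|z+b|\}}\Big)^p\Big\}\,e^{-|z|/2}\,dz\le Ct .
\]
Taking $t=\theta e^{-\beta u}$ and integrating over $u$ gives $a\le C\theta$.

Now $\Pr(1+|T_1|\ge m)\asymp m^{-\nu}$ for $m\ge1$. Conditioning on $T_2$ and using symmetry gives $\pi(\theta\le t)\asymp t^\nu$, and so $F(t)\asymp t^\nu$ on $(0,1]$. The target is tame and satisfies (M), so Theorems \ref{thm:rate} and \ref{thm:tame} give the rate. By symmetry,
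\[
\int\frac{x_1^2}a\,d\pi\asymp\int\frac{r^2(1+r)}{1+d}\,d\pi ,
\]
which is finite exactly when $T_1$ has a third moment. Corollary \ref{cor:clt} gives the second claim.
\end{proof}

For $\nu=3$, each $T_i$ has the density proportional to $(1+t^2)^{-2}$ that Dutta (2012) used in his simulations. By Theorem \ref{thm:newton}, RDMH is geometrically ergodic for two independent copies of it. After a rotation through $45$ degrees, the rate is exactly $n^{-3}$ and the sample mean has infinite asymptotic variance.

\section{Further works}\label{sec:further}
The proof of Lemma \ref{lem:curve} is not quantitative, so we obtain no numerical value for $\kappa$ and no information on its dependence on the dimension. It would be useful to have both, at least for $t$ densities.

Theorem \ref{thm:ge} allows any a.e.\ positive proposal, but Theorems \ref{thm:main} and \ref{thm:rate} need (P). This excludes Beta proposals that are unbounded near $|\e_i|=1$. Such proposals should be accepted more often on thin ridges, and their polynomial rates remain to be found. Finally, we have treated only the joint update. We do not know whether Theorem \ref{thm:main} has an analogue for coordinatewise dives, or for the single multiplier sampler of Dey and Bhattacharya (2016).

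\end{document}
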